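# THE EXPONENTIAL COST OF MEMORY IN THE NONMONOTONE SPECTRAL GRADIENT METHOD WITH CYCLIC BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone spectral gradient method of Cheng, Chen and Li combines the coordinate gradient descent direction of Tseng and Yun with Barzilai-Borwein steplengths and a line search that remembers \(M\) function values. It updates all variables at once, and its iteration bounds grow linearly with \(M\). We show that such bounds cannot be extended to cyclic block updates. Let \(\delta\le 1/100\) be the line search constant, let \(\kappa\ge 20\), and put \(\Gamma=1+(\kappa-2)/(2\delta)\). We construct an \(\ell_2-\ell_1\) problem with \(3M\) blocks of two variables and Hessian condition number below \(\kappa\). Started at the origin with suitable first steplengths, the cyclic method with blockwise Barzilai-Borwein steplengths accepts every unit step, yet needs at least \(\Gamma^{M-1}/(18\delta)\) sweeps to halve the error. For a fixed backtracking factor, we prove an upper bound for strongly convex problems that matches this within a factor \(O(M^2\kappa^2)\). If \(\delta\kappa\le 1/100\), the lower bound holds on an open set of problems. All first steplengths can be taken equal to one if the condition number is allowed to reach \(\kappa^2\).

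*2020 Mathematics Subject Classification.* 90C25, 90C60, 65K05.

*Key words and phrases.* Barzilai-Borwein method, nonmonotone line search, block coordinate descent, \(\ell_1\)-regularization, lower bound.

## 1. Introduction

We are concerned with the composite problem
\[
\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{j=1}^p\psi_j(x_{[j]}), \tag{1.1}
\]
where \(f\) is smooth, the blocks \(x_{[1]},\dots,x_{[p]}\) partition \(x\), and each \(\psi_j\) is finite and convex. The main instance in sparse recovery is the \(\ell_2-\ell_1\) problem
\[
\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1.2}
\]

One family of methods for (1.1) changes a single block at a time. It includes the coordinate gradient descent (CGD) method of Tseng and Yun [17] and, for smooth constrained problems, the cyclic method of [3]. Both use a monotone line search. The known complexity bounds for monotone cyclic methods on convex problems are polynomial in the problem parameters [2, 10, 15].

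A second family changes all variables at once. It uses the Barzilai-Borwein (BB) steplength [1] and the line search of Grippo, Lampariello and Lucidi [8], which compares a trial value with the largest of the last \(M\) function values. SpaRSA [18] is of this kind, and rates for such methods are given in [6, 9]. On strictly convex quadratics the BB method converges R-linearly with factor at most \(1-1/\kappa\), where \(\kappa\) is the condition number [12]. Its sharp worst-case asymptotic rate was found in [19], and an open set of quadratics on which it is not superlinear was found in [11]. Without a line search, it can cycle on bound-constrained or nonquadratic problems [7, 4].

Cheng, Chen and Li [5] joined the two families by adding BB steplengths and the nonmonotone line search to the CGD method. They proved global convergence, an \(O(1/k)\) rate for convex \(f\), and R-linear convergence for strongly convex \(f\). In their proofs the memory multiplies the iteration count by \(M\). However, they treat only the case in which the CGD index set contains every coordinate. Lu and Xiao [13] studied a nonmonotone method with random blocks, but their rates for the expected objective value concern its monotone version. We are not aware of an earlier sharp bound for the nonmonotone method with cyclic blocks.

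In this paper we determine how far the results of [5] extend to cyclic blocks. All three convergence statements survive, but the cost of the memory changes from linear to exponential. Let \(\delta\le1/100\) be the line search constant and \(\rho\) the backtracking factor. Consider strongly convex problems with \(3M\) blocks and condition number at most \(\kappa\), where \(\kappa\ge20\), solved with blockwise BB steplengths whose starting values lie within the curvature bounds. The worst-case number \(W\) of sweeps needed to halve the error satisfies
\[
\frac1{18}\cdot\frac{\Gamma^{M-1}}{\delta}\ \le\ W\ \le\ \frac{35M^2\kappa^2}{\rho}\cdot\frac{\Gamma^{M-1}}{\delta},
\qquad \Gamma:=1+\frac{\kappa-2}{2\delta}. \tag{1.3}
\]
Thus both the base \(\Gamma\) and the power \(\delta^{-M}\) are exact.

The lower bound comes from a problem of the form (1.2), started at \(x_0=0\), on which the method never backtracks and never meets a safeguard. When \(\delta\kappa\le1/100\), the slow run is attracting and survives all small perturbations of the data. For the values \(M=5\) and \(\delta=10^{-4}\) used in [5], we obtain an open set of problems with 30 variables and condition number below 20 that need more than \(10^{22}\) sweeps.

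Section 2 states the block method and its basic properties. Section 3 proves the upper bounds, and Section 4 the lower bound and its stability. Section 5 evaluates the lower bound for the parameters of [5].

We write \(\|\cdot\|\) for the Euclidean norm and its operator norm, \(\nabla_jf\) for the gradient with respect to block \(j\), and \(X\prec Y\) when \(Y-X\) is positive definite. We put \(\phi_k=\phi(x_k)\), \(\phi^*=\min\phi\) and \(e_k=\phi_k-\phi^*\).

## 2. Motivation and properties

We first restore the block structure of the CGD method to the algorithm of [5]. Given a block \(j_k\) and a number \(\lambda_k>0\), define
\[
d_k=\arg\min_d\Big\{\nabla f(x_k)^Td+\frac{\lambda_k}{2}\|d\|^2+\psi(x_k+d)\ :\ d_{[j]}=0\ \text{ for } j\ne j_k\Big\} \tag{2.1}
\]
and \(\Delta_k=\nabla f(x_k)^Td_k+\psi(x_k+d_k)-\psi(x_k)\). As in [5], we call \(\lambda_k\) the steplength, although the gradient is divided by it.

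**Algorithm 2.1.** (Block NBB)

*Step 0.* Choose \(x_0\), an integer \(M\ge1\), constants \(\rho,\delta\in(0,1)\) and safeguards \(0<\lambda_{\min}<\lambda_{\max}\). Put \(k=0\).

*Step 1.* Put \(j_k=1+(k \bmod p)\), select \(\lambda_k\in[\lambda_{\min},\lambda_{\max}]\), and compute \(d_k\).

*Step 2.* Let \(\alpha_k\) be the largest \(\alpha\in\{1,\rho,\rho^2,\dots\}\) such that
\[
\phi(x_k+\alpha d_k)\le\phi_k^{\max}+\delta\alpha\Delta_k,\qquad
\phi_k^{\max}=\max_{0\le i\le\min(k,M-1)}\phi_{k-i}. \tag{2.2}
\]

*Step 3.* Put \(x_{k+1}=x_k+\alpha_kd_k\), increase \(k\) by one, and return to Step 1.

A *sweep* consists of \(p\) iterations, one for each block.

In the *BB rule*, the starting values \(\lambda_0,\dots,\lambda_{p-1}\) are given, and afterwards each block uses the curvature seen during its own previous step. Let \(s_k\) and \(y_k\) be the parts in block \(j_k\) of \(x_{k+1}-x_k\) and \(\nabla f(x_{k+1})-\nabla f(x_k)\). If \(s_k^Ty_k>0\), take any number in
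\[
\Big[\ \frac{s_k^Ty_k}{s_k^Ts_k},\ \frac{y_k^Ty_k}{s_k^Ty_k}\ \Big] \tag{2.3}
\]
and project it onto \([\lambda_{\min},\lambda_{\max}]\) to obtain \(\lambda_{k+p}\). Otherwise put \(\lambda_{k+p}=\lambda_k\).

**Remark.**

(1) For \(p=1\), Algorithm 2.1 is the NBB method of [5]. For \(M=1\), it is a CGD method with the Gauss-Seidel rule.

(2) The ends of (2.3) are the two classical BB values, so every rule that switches or interpolates between them is included. The left end minimizes \(\|\lambda s_k-y_k\|\), which is the property required in [5]. Formula (2.2) of that paper prints its reciprocal.

(3) The word "cyclic" refers here to the order of the blocks, and not to the reuse of one steplength over several iterations.

Our upper bounds hold for any steplengths that satisfy the following assumption.

**Assumption 2.1.**

(i) \(\nabla f\) is \(L\)-Lipschitz on \(\mathbb R^n\), and the level set \(\{x:\phi(x)\le\phi_0\}\) has finite diameter \(D\).

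(ii) There is \(\kappa\ge2\) such that \(L/\kappa\le\lambda_k\le L\) for all \(k\).

The safeguards always give (ii) for large enough \(L\) and \(\kappa\). If \(f\) is \(\mu\)-strongly convex, the interval (2.3) lies in \([\mu,L]\). The BB rule then satisfies (ii) for every \(\kappa\ge\max\{2,L/\mu\}\), provided the starting values lie in \([\mu,L]\subset[\lambda_{\min},\lambda_{\max}]\).

Put \(a_k=-\alpha_k\Delta_k\) and \(\omega=\rho(1-\delta)\), and define \(\Gamma\) as in (1.3). The first lemma is standard [17].

**Lemma 2.1.** *Under Assumption 2.1, Step 2 terminates, \(\phi_k^{\max}\) is nonincreasing, and*
\[
\lambda_k\|d_k\|^2\le-\Delta_k,\qquad \alpha_k\ge\frac{\omega\lambda_k}{L},\qquad \phi_{k+1}-\phi_k\le\Big(\frac\kappa2-1\Big)a_k .
\]

*Proof.* With \(j=j_k\), the optimality condition of (2.1) is
\[
-\nabla_jf(x_k)-\lambda_k(d_k)_{[j]}\in\partial\psi_j\big((x_k+d_k)_{[j]}\big). \tag{2.4}
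\]
The corresponding subgradient inequality, evaluated at \(x_k\), is the first estimate. For \(0<\alpha\le1\), the smoothness of \(f\) and the convexity of \(\psi\) give
\[
\phi(x_k+\alpha d_k)-\phi_k\le\alpha\Delta_k+\frac{L\alpha^2}{2}\|d_k\|^2\le\alpha\Delta_k\Big(1-\frac{\alpha L}{2\lambda_k}\Big).
\]
Hence (2.2) holds once \(\alpha\le2(1-\delta)\lambda_k/L\), which proves termination and the second estimate. Taking \(\alpha=\alpha_k\) gives the third. Finally, \(\phi_{k+1}\le\phi_k^{\max}\) implies \(\phi_{k+1}^{\max}\le\phi_k^{\max}\). □

The next lemma limits how quickly later steps can take back a decrease. Backward arguments through the memory originate in [8], and a related recursion with a constant exponential in the memory appears in [14, Proposition 3].

**Lemma 2.2.** *Under Assumption 2.1, for \(k\le i<l\) we have*
\[
\delta a_i\le\Gamma^{\,l-i-1}(\phi_k^{\max}-\phi_l).
\]

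*Proof.* Put \(r_t=\phi_k^{\max}-\phi_t\). For \(t\ge k\), condition (2.2) gives \(\delta a_t\le r_{t+1}\). By Lemma 2.1,
\[
r_t\le r_{t+1}+(\kappa/2-1)a_t\le\Gamma r_{t+1}.
\]
Therefore \(\delta a_i\le r_{i+1}\le\Gamma^{l-i-1}r_l\). □

## 3. Convergence analysis

We now extend the three convergence theorems of [5] to Algorithm 2.1.

**Theorem 3.1.** *Under Assumption 2.1, \(d_k\to0\), and every limit point of \(\{x_k\}\) is a stationary point of (1.1).*

*Proof.* Apply Lemma 2.2 with \(i=k\) and with an index \(l\in[k+1,k+M]\) that attains \(\phi^{\max}_{k+M}\). This gives
\[
\delta a_k\le\Gamma^{M-1}(\phi_k^{\max}-\phi_{k+M}^{\max})\to0,
\]
so \(d_k\to0\) by Lemma 2.1. If \(x_k\to\hat x\) along a subsequence, the next \(p\) iterates also tend to \(\hat x\). Passing to the limit in (2.4) for each block gives \(-\nabla f(\hat x)\in\partial\psi(\hat x)\). □

For the rates, let \(x^*\) be a minimizer and put
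\[
E_k=\phi_k^{\max}-\phi^*,\qquad T=M+p-1,\qquad N=\frac{p\kappa}{\omega\delta}\,\Gamma^{\min\{M,p\}-1}.
\]
The following lemma combines Lemma 2.2 with an estimate over one sweep of the kind used in [2, 10].

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and that \(f\) is convex with strong convexity modulus \(\mu\ge0\). Fix \(k\) and put \(V=N(E_k-E_{k+T})\). Then, for some \(R\in[0,D]\),*
\[
E_{k+T}\le V+2R\sqrt{pLV}-\frac\mu2R^2 .
\]

*Proof.* Choose \(l\in[k+p,k+T]\) with \(e_l=E_{k+T}\). In this proof, sums run over \(i=l-p,\dots,l-1\), and \(S=\sum a_i\). We claim that each such \(i\) satisfies
\[
\delta a_i\le\Gamma^{\min\{M,p\}-1}(E_k-e_l).
\]
If \(l-i\le M\), this follows directly from Lemma 2.2. Otherwise \(M<p\), and some \(l'\in[i+1,i+M]\) has \(e_{l'}=E_{i+M}\ge e_l\). We then apply Lemma 2.2 with \(l'\) in place of \(l\). Summing the claim gives
\[
\kappa S/\omega\le V. \tag{3.1}
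\]

Each block \(j\) is updated at exactly one of these indices \(i\). Let \(q_j\) be the subgradient in (2.4) at that iteration. We suppress block subscripts on vectors. Since \(x_l=x_i+\alpha_id_i\) in block \(j\), convexity gives
\[
\begin{aligned}
\psi_j(x_l)-\psi_j(x^*)
&\le(1-\alpha_i)\big(\psi_j(x_i)-\psi_j(x_i+d_i)\big)+q_j^T(x_i+d_i-x^*)\\
&=q_j^T(x_l-x^*)+(1-\alpha_i)\big(-\Delta_i-\lambda_i\|d_i\|^2\big)\\
&\le q_j^T(x_l-x^*)+\kappa a_i/\omega .
\end{aligned}
\]
Let \(g\) be the vector with blocks \(\nabla_jf(x_l)+q_j\), and put \(R=\|x_l-x^*\|\). Summing over \(j\) and using the convexity of \(f\), we get
\[
e_l\le V+R\|g\|-\tfrac\mu2R^2 .
\]
The \(p\) steps lie in different blocks, so Lemma 2.1 gives \(\|x_l-x_i\|^2\le\kappa S/L\). It also gives \(\lambda_i^2\|d_i\|^2\le La_i/\omega\). Hence
\[
\|g\|^2\le2pL\kappa S+2LS/\omega\le4pLV,
\]
and the conclusion follows. □

**Theorem 3.2.** *Suppose that Assumption 2.1 holds.*

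(1) *If \(f\) is convex, then \(e_k\le a/\lfloor k/T\rfloor\) for \(k\ge T\), where \(a=4N\max\{e_0,\,8pLD^2\}\).*

(2) *If \(f\) is strongly convex with modulus \(\mu\ge L/\kappa\), then for all \(k\),*
\[
e_k\le\Big(1-\frac1{4p\kappa N}\Big)^{\lfloor k/T\rfloor}e_0 .
\]

*Proof.* Write \(E=E_k\) and \(E'=E_{k+T}\). We may assume that \(E'>0\).

(1) By Lemma 3.1, either \(V\ge E'/2\) or \(2D\sqrt{pLV}\ge E'/2\). Since \(E'\le e_0\), both cases give \(E-E'\ge2E'^2/a\). It follows that
\[
\frac1{E'}-\frac1E\ge\frac1{a/2+E'}\ge\frac1a .
\]
Thus \(E_{iT}\le a/i\), and it remains to use \(e_k\le E_{T\lfloor k/T\rfloor}\).

(2) Maximizing over \(R\) in Lemma 3.1 gives
\[
E'\le(1+2pL/\mu)V\le3p\kappa N(E-E').
\]
Hence \(E'\le(1-1/(4p\kappa N))E\), and the result follows by iteration. □

**Remark.** The exponential factor can be removed by accumulating predicted decreases, an idea used by Toint [16] for trust regions. Replace \(\phi_k^{\max}\) in the test (2.2) by
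\[
\max_{0\le i\le\min(k,M-1)}\Big\{\phi_{k-i}-\delta\sum_{t=k-i}^{k-1}a_t\Big\}.
\]
This value lies between \(\phi_k\) and \(\phi_k^{\max}\), so Lemma 2.1 still holds. Each term of the sequence \(\phi_k+\delta\sum_{t<k}a_t\) is now at most the largest of the preceding \(M\) terms. Consequently \(\delta\sum_{t=k}^{l-1}a_t\le\phi_k^{\max}-\phi_l\) for \(l>k\). Thus (3.1) and Theorem 3.2 hold with \(N=\kappa/(\omega\delta)\).

## 4. Lower bounds on the convergence rate

In this section we show that, with the original test (2.2), the exponential factor is attained under the BB rule. We fix
\[
1\le m\le M,\qquad 0<\delta\le\frac1{100},\qquad\kappa\ge20,\qquad\varepsilon=\delta\,\Gamma^{1-m}.
\]

The construction makes Lemma 2.2 nearly tight. One block takes a large step and pays the required decrease. The next \(m-1\) blocks, working on smaller and smaller scales, go uphill and take back almost all of it before the old function value leaves the memory.

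The difficulty is to make the BB rule repeat this forever, because an uphill unit step on a quadratic more than doubles the next \(\lambda\) of its block. We therefore give every block a second coordinate. On alternate visits the block takes a tiny step in that coordinate, which resets \(\lambda\).

### 4.1. A slow run on a quadratic function

Fix \(\delta'>\delta\) with \((\delta'/\delta)^m\le1.1\). Let \(B=\operatorname{diag}(\beta_1,\dots,\beta_m)\), where
\[
\beta_1=2-2\delta',\qquad\beta_i=\kappa-2^{-i}(\kappa-2)\quad(2\le i\le m).
\]
Then \(\|B^{-1}\|\le0.51\), and \(\beta_i\ge15.5\) for \(i\ge2\). Let \(w\in\mathbb R^m\) be the unit vector with positive entries that satisfies
\[
(\beta_i/2-1+\delta')\,w_i^2=\delta'w_{i-1}^2\qquad(2\le i\le m). \tag{4.1}
\]
By induction,
\[
\sum_{i=1}^j(1-\beta_i/2)\,w_i^2=\delta'w_j^2\qquad(1\le j\le m). \tag{4.2}
\]
For a small parameter \(\eta\ge0\), put
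\[
c=\eta(1,\dots,1)^T,\qquad\gamma=c^TBc,\qquad\gamma'=c^T(B-I)c,
\]
and define \(\theta>0\) and \(z\in\mathbb R^m\) by
\[
\theta^2=w^TBw-1-\gamma-\gamma'=1-2\delta'w_m^2-\gamma-\gamma',\qquad\theta z=Bw-(1+\gamma)w. \tag{4.3}
\]
Note that \(\theta z^Tw=\theta^2+\gamma'\).

The variables form three groups, indexed by \(G\in\{0,1,2\}\) modulo 3. Group \(G\) consists of two vectors \(u_G,v_G\in\mathbb R^m\), and its \(i\)-th block is the pair of their \(i\)-th entries. Thus \(n=6m\) and \(p=3m\). The blocks are visited group by group, in increasing order of \(i\). *Stage* \(t\) consists of the iterations \(tm,\dots,tm+m-1\), and treats group \(t\bmod 3\).

Define the quadratic form
\[
F(x)=\sum_G\Big[\tfrac12u_G^TBu_G+\tfrac12\|v_G\|^2+(w^Tu_G)\big(z^Tu_{G+1}-c^TBv_{G+1}-\theta^{-1}c^T(B-I)v_{G-1}\big)\Big].
\]
Different blocks of one group are not coupled, and the Hessian on the \(i\)-th block of a group is \(\operatorname{diag}(\beta_i,1)\). The gradient is
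\[
\begin{aligned}
\nabla_{u_G}F&=Bu_G+\big(z^Tu_{G+1}-c^TBv_{G+1}-\theta^{-1}c^T(B-I)v_{G-1}\big)w+(w^Tu_{G-1})z,\\
\nabla_{v_G}F&=v_G-(w^Tu_{G-1})Bc-\theta^{-1}(w^Tu_{G+1})(B-I)c .
\end{aligned} \tag{4.4}
\]

The first lemma bounds \(\theta\) and the curvature of \(F\).

**Lemma 4.1.** *Let \(\eta=0\), and put \(h=z-\theta w\) and \(\hat B=B+ww^T+zz^T\). Then*

(i) \(0<1-\theta^2\le\min\{2\delta',\,4.4\varepsilon\}\);

(ii) \(w^Th=0\) *and* \(h^TB^{-1}h\le4\delta\);

(iii) \(\hat B\prec\operatorname{diag}(5,\kappa,\dots,\kappa)\), *and*
\[
\sum_G\Big(\tfrac15u_G^TBu_G+\|v_G\|^2\Big)\le2F(x)\le\sum_G\Big(u_G^T\hat Bu_G+\|v_G\|^2\Big).
\]

*Proof.* (i) We have \(1-\theta^2=2\delta'w_m^2\le2\delta'\), so \(\theta^2\ge0.978\). By (4.1),
\[
\frac{w_{i-1}^2}{w_i^2}=1+\frac{(1-2^{-i})(\kappa-2)}{2\delta'}\ge(1-2^{-i})\frac{\delta}{\delta'}\,\Gamma .
\]
Since \(\prod_{i\ge2}(1-2^{-i})\ge1/2\), we obtain \(\delta'w_m^2\le2(\delta'/\delta)^m\varepsilon\le2.2\varepsilon\).

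(ii) For \(i\ge2\), equation (4.1) and \(\beta_i\ge15.5\) give \(\beta_iw_i^2\le3\delta w_{i-1}^2\), and hence \(w_i^2\le w_{i-1}^2/500\). Therefore
\[
\sum_{i\ge2}2^i\beta_iw_i^2\le13\delta. \tag{4.5}
\]
The equality \(z^Tw=\theta\) gives \(w^Th=0\). From \(\theta h=Bw-(1+\theta^2)w\) we get \(|\theta h_1|\le2\delta'\) and \(0<\theta h_i\le\beta_iw_i\) for \(i\ge2\). Thus
\[
h^TB^{-1}h\le\theta^{-2}\big(4\delta'^2/\beta_1+13\delta/4\big)\le4\delta .
\]

(iii) The upper bound on \(2F\) follows from
\[
2(w^Tu_G)(z^Tu_{G+1})\le(w^Tu_G)^2+(z^Tu_{G+1})^2 .
\]
Put \(Q=\operatorname{diag}(3,\kappa-\beta_2,\dots,\kappa-\beta_m)\). We have \(0<z_1\le1\), and \(w_i^2+z_i^2\le\theta^{-2}\beta_i^2w_i^2\) for \(i\ge2\). By (4.5),
\[
w^TQ^{-1}w+z^TQ^{-1}z\le\frac23+\frac{13\delta\kappa}{(\kappa-2)\theta^2}<1 .
\]
The Cauchy-Schwarz inequality now gives \(ww^T+zz^T\prec Q\), which proves the bound on \(\hat B\).

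For the lower bound put \(\xi_G=w^Tu_G\). Since there are three groups,
\[
2\sum_G\xi_G\xi_{G+1}=\Big(\sum_G\xi_G\Big)^2-\sum_G\xi_G^2 .
\]
Writing \(z=\theta w+h\) and using \(2st\ge-s^2/4-4t^2\), we obtain
\[
2\sum_G\xi_G\,z^Tu_{G+1}\ge-\frac54\sum_G\xi_G^2-4\sum_G(h^Tu_G)^2
\ge-\Big(\frac54\cdot0.51+16\delta\Big)\sum_Gu_G^TBu_G .
\]
The last factor in parentheses is less than \(4/5\). □

By the *prescribed iteration* we mean the block gradient iteration on \(F\) with \(\alpha_k=1\) and the following steplengths:

- \(\lambda=1\) on every block in even stages;
- \(\lambda=\beta_i\) on the \(i\)-th block in odd stages.

It is linear in the starting point. Let \(\bar x\) be the point with
\[
(u_0,u_1,u_2)=(w,\ \theta^2w,\ -\theta w),\qquad(v_0,v_1,v_2)=(-\theta c,\ c,\ \theta^2c),
\]
and let \(\{\bar x_k\}\) be the prescribed iteration started at \(\bar x\). The next lemma shows that this sequence is a run of Algorithm 2.1.

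**Lemma 4.2.** *For all sufficiently small \(\eta>0\), the following statements hold.*

(i) *Every step multiplies one coordinate by \(-\theta^3\) and leaves the others unchanged. Moreover, \(\bar x_{2p}=-\theta^3\bar x\).*

(ii) *For every \(k\), both ends of (2.3) equal the prescribed value of \(\lambda_{k+p}\).*

(iii) *With \(f=F\) and \(\psi=0\), every step satisfies (2.2) strictly with \(\alpha=1\). This remains true if \(\phi_k^{\max}\) is replaced by the value at the start of the stage in even stages, and by the current value in odd stages.*

(iv) *If \(k\) is a multiple of \(2m\), then*
\[
F(\bar x_{k+2m})>(1-5\varepsilon)F(\bar x_k),\qquad F(\bar x_{k+i})>0.9\,F(\bar x_k)\quad(0\le i\le2m). \tag{4.6}
\]

*Proof.* (i) At \(\bar x\), formulas (4.3) and (4.4) give
\[
\begin{aligned}
\nabla_{u_0}F&=Bw+(\theta^3+\theta\gamma'-\gamma-\theta\gamma')w-\theta z=(1+\theta^3)w,\\
\nabla_{v_0}F&=-\theta c+\theta Bc-\theta(B-I)c=0 .
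\end{aligned}
\]
So stage 0 replaces \(u_0\) by \(-\theta^3w\) and leaves \(v_0\) unchanged. At the resulting point,
\[
\begin{aligned}
\nabla_{u_1}F&=\theta^2Bw+(-\theta^2-\gamma'-\theta^2\gamma+\gamma')w-\theta^3z=0,\\
\nabla_{v_1}F&=c+\theta^3Bc+(B-I)c=(1+\theta^3)Bc .
\end{aligned}
\]
So stage 1 replaces \(v_1\) by \(-\theta^3c\) and leaves \(u_1\) unchanged. We now have
\[
(u_2,u_0,u_1)=-\theta\,(w,\ \theta^2w,\ -\theta w),\qquad(v_2,v_0,v_1)=-\theta\,(-\theta c,\ c,\ \theta^2c),
\]
and group 2 is next. This is the initial configuration multiplied by \(-\theta\), up to a cyclic relabelling of the groups that leaves \(F\) invariant. Statement (i) follows by induction. The same computation is valid for \(\eta=0\).

(ii) In an even stage, the step in the \(i\)-th block is a nonzero step in the \(u\)-coordinate, so \(y_k=\beta_is_k\). The block is next visited three stages later, in an odd stage, where \(\beta_i\) is prescribed. In an odd stage, the step is a nonzero step in the \(v\)-coordinate, so \(y_k=s_k\), and the next visit is in an even stage.

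(iii) By the self-similarity in (i), it suffices to treat stages 0 and 1. Put \(\chi=(1+\theta^3)^2\). The \(j\)-th step of stage 0 has \(\Delta_{j-1}=-\chi w_j^2\) and changes \(F\) by \((\beta_j/2-1)\chi w_j^2\). By (4.2),
\[
F(\bar x_j)=F(\bar x)-\delta'\chi w_j^2<F(\bar x)+\delta\Delta_{j-1}\qquad(1\le j\le m). \tag{4.7}
\]
The value \(F(\bar x)\) is still in the memory, because \(j-1\le M-1\).

The \(i\)-th step of stage 1 has \(\Delta=-\beta_i\chi\eta^2\). It changes \(F\) by \(-(\beta_i-\frac12)\chi\eta^2\), which is less than \(\delta\Delta\).

(iv) By (4.3), the total decrease in these two stages is
\[
\chi\big(\delta'w_m^2+(\gamma+\gamma')/2\big)=\chi(1-\theta^2)/2 .
\]
By self-similarity it also equals \((1-\theta^2)F(\bar x)\). Hence \(F(\bar x)=\chi/2\). By (4.7), all values in stage 0 are at least \((1-2\delta')F(\bar x)\). In stage 1 the values decrease to \(\theta^2F(\bar x)\). For small \(\eta\), Lemma 4.1(i) gives \(\theta^2>1-5\varepsilon\ge0.95\). This proves (4.6). □

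### 4.2. The \(\ell_2-\ell_1\) problem

The following observation transfers the run to (1.2).

**Lemma 4.3.** *Let \(H=A^TA\succ0\) and \(\sigma\in\{-1,1\}^n\), and suppose that \(x^*=H^{-1}(A^Tb-\tau\sigma)\) has sign vector \(\sigma\). Then \(x^*\) solves (1.2), and on the orthant \(\mathcal O=\{x:\sigma_ix_i\ge0\text{ for all }i\}\) we have*
\[
\phi(x)-\phi^*=\tfrac12(x-x^*)^TH(x-x^*). \tag{4.8}
\]
*Suppose that \(x_k\in\mathcal O\), and that the unit block gradient step with steplength \(\lambda_k\) for the quadratic in (4.8) ends in \(\mathcal O\). Then this step is the direction \(d_k\) for (1.2), and it has the same \(\Delta_k\) and \(y_k\) in both problems.*

*Proof.* We have \(\nabla f(x)=H(x-x^*)-\tau\sigma\). On \(\mathcal O\), we have \(\psi(x)=\tau\sigma^Tx\) and \(\tau\sigma\in\partial\psi(x)\). These facts give the optimality of \(x^*\), identity (4.8), and condition (2.4) for the stated step. The linear terms cancel in \(\Delta_k\) and \(y_k\). □

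Our main result is the following.

**Theorem 4.1.** *Let \(1\le m\le M\), \(0<\delta\le1/100\), \(\kappa\ge20\) and \(\tau>0\), and suppose that \([1/\kappa,\kappa]\subset[\lambda_{\min},\lambda_{\max}]\). Consider the two requirements*

(a) \(I\prec A^TA\prec\kappa I\) *and* \(\lambda_0,\dots,\lambda_{p-1}\in(1,\kappa)\);

(b) \(\kappa^{-1}I\prec A^TA\prec\kappa I\) *and* \(\lambda_0=\dots=\lambda_{p-1}=1\).

*For each of them, there are starting values and a problem (1.2), with \(A\in\mathbb R^{6m\times6m}\) and \(p=3m\) blocks of size two, that meet the requirement and have the following property. Algorithm 2.1 with the BB rule and \(x_0=0\) has \(\alpha_k=1\) for all \(k\), never activates a safeguard, and satisfies*
\[
e_k\ \ge\ 0.9\,\big(1-5\delta\,\Gamma^{1-m}\big)^{\lfloor k/(2m)\rfloor}\,e_0>0\qquad\text{for all }k. \tag{4.9}
\]

*Proof.* Let \(\Sigma\) be a positive diagonal matrix that is constant on each block, and replace \(F(x)\) by \(F(\Sigma x)\). If the steplengths of each block are multiplied by the square of its entry of \(\Sigma\), the prescribed run becomes \(\Sigma^{-1}\bar x_k\). Function values and the numbers \(\Delta_k\) are unchanged, and the interval (2.3) is multiplied by the same square. Lemma 4.2 therefore holds for the scaled function. Call its Hessian \(H\).

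For (a), let \(\Sigma\) equal 2 on the first block of each group and 1 elsewhere. At \(\eta=0\), Lemma 4.1(iii) gives \(I\preceq H\prec\kappa I\). Multiplying \(\Sigma\) by a constant slightly above 1 makes both inequalities strict, and they then persist for small \(\eta>0\). The starting values are diagonal entries of \(H\), so they lie in \((1,\kappa)\).

For (b), let \(\Sigma\) equal \(\beta_i^{-1/2}\) on the \(i\)-th block of group 1 and 1 elsewhere. All starting values become 1. Lemma 4.1(iii) gives \(\kappa^{-1}I\prec H\prec\kappa I\) at \(\eta=0\), and hence for small \(\eta>0\).

In both cases the interval (2.3) lies between the extreme eigenvalues of \(H\), so the safeguards are inactive.

From now on, \(\bar x\) and \(\bar x_k\) denote the scaled points. No coordinate of \(\bar x\) is zero. Put
\[
A=H^{1/2},\qquad x^*=-\bar x,\qquad\sigma=\operatorname{sgn}(x^*),\qquad b=Ax^*+\tau A^{-1}\sigma .
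\]
By Lemma 4.2(i), each coordinate of \(x^*+\bar x_k\) has the form \((1-(-\theta^3)^j)x_i^*\) with \(j\ge0\). So these points lie in \(\mathcal O\). By Lemmas 4.2 and 4.3, they are the iterates of Algorithm 2.1 from \(x_0=0\), and \(\alpha_k=1\) for all \(k\). Estimate (4.9) follows from (4.6) and (4.8). □

**Corollary 4.1.** *Let \(\delta\), \(\kappa\) and the safeguards be as in Theorem 4.1. Consider all problems (1.1) with \(p=3M\) blocks in which \(f\) is 1-strongly convex with \(\kappa\)-Lipschitz gradient, and all runs with the BB rule and starting values in \([1,\kappa]\). Let \(W\) be the supremum of \(k/p\), where \(k\) is the first index with \(e_k\le e_0/2\). Then (1.3) holds. In particular, \(W^{1/M}\to\Gamma\) as \(M\to\infty\).*

*Proof.* By (4.9) and Bernoulli's inequality, \(e_k\le e_0/2\) forces \(5\varepsilon k/(2m)\ge4/9\). Hence
\[
k\ge\frac{8m}{45\varepsilon}>\frac{3m}{18\varepsilon}. \tag{4.10}
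\]
Case (a) with \(m=M\) gives the lower bound.

By Theorem 3.2(2), the error is halved within \(T\lceil4p\kappa N\ln2\rceil\) iterations. Here \(T/p\le4/3\), \(4p\kappa N=36M^2\kappa^2\Gamma^{M-1}/(\omega\delta)\) and \(\omega\ge0.99\rho\). This gives the upper bound. □

**Remark.**

(1) The constant in the sublinear rate must also be exponential. Taking \(k=\lceil m/(6\varepsilon)\rceil\) and using (4.10), we see that a bound \(e_k\le a/k\) for this run requires \(a\ge m\Gamma^{m-1}e_0/(12\delta)\).

(2) For any \(p\ge3\), take \(m=\min\{M,\lfloor p/3\rfloor\}\) and append \(p-3m\) uncoupled blocks that stay at zero. By Lemma 4.2(iii), the run is otherwise unchanged. For fixed \(\kappa\ge20\), \(M\) and \(p\), the worst-case power of \(1/\delta\) therefore lies between \(\min\{M,\lfloor p/3\rfloor\}\) and \(\min\{M,p\}\).

(3) No trial point is rejected, so the lower bound does not depend on how backtracking is done. Along the run, \(\Delta_k=-\lambda_k\|d_k\|^2\). The bound thus also holds for the SpaRSA-type test \(\phi_{k+1}\le\phi_k^{\max}-\delta\lambda_k\|d_k\|^2\).

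### 4.3. Stability under perturbation

We now show that the slow run attracts nearby runs. Let \(P\) be the linear map given by two sweeps of the prescribed iteration, so that \(P\bar x=-\theta^3\bar x\).

**Lemma 4.4.** *Suppose that \(\delta\kappa\le1/100\). For all sufficiently small \(\eta\), the eigenvalue \(-\theta^3\) of \(P\) is algebraically simple, and all other eigenvalues have smaller modulus.*

*Proof.* Scaling changes \(P\) by a similarity, and eigenvalues depend continuously on \(\eta\). It therefore suffices to treat the unscaled function with \(\eta=0\). In this case the \(v\)-variables are uncoupled and vanish after two sweeps.

Start the prescribed iteration anywhere. Let \(U_t\) be the change of the \(u\)-vector treated in stage \(t\), and let \(g_t\) be the gradient with respect to that vector at the start of the stage. Then \(g_t=-U_t\) for even \(t\), and \(g_t=-BU_t\) for odd \(t\). With \(C=wz^T\), formula (4.4) gives
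\[
g_t-g_{t-3}=BU_{t-3}+CU_{t-2}+C^TU_{t-1}.
\]
For \(t\ge3\), it follows that
\[
U_t=-CU_{t-2}-C^TU_{t-1}\qquad(t\text{ even}), \tag{4.11}
\]
\[
BU_t=-(B-I)U_{t-3}-CU_{t-2}-C^TU_{t-1}\qquad(t\text{ odd}). \tag{4.12}
\]
Put \(K=B-I-zz^T\). We have \(C^TC=zz^T\), \((C^T)^2=\theta C^T\) and \(Kw=0\), so \(KC=0\). Substituting (4.11) into (4.12), first for \(U_{t-1}\) and then for \(U_{t-3}\), gives
\[
BU_t=(\theta C^T-C)U_{t-2}+KC^TU_{t-4}\qquad(t\ge7\text{ odd}).
\]
By Lemma 4.1(ii), \(\|h\|^2\le4\delta\kappa\le0.04\). Moreover,
\[
\theta C^T-C=(\theta^2-\theta)ww^T+\theta hw^T-wh^T,\qquad KC^T=\big((B-I)h-\|h\|^2z\big)w^T .
\]
Using \(\|B^{-1}\|\le0.51\) and \(\|B^{-1}z\|\le1/\theta\), we find
\[
\|B^{-1}(\theta C^T-C)\|\le0.51\,(0.022+0.4)<\tfrac14,\qquad\|B^{-1}KC^T\|\le0.2+0.04/\theta<\tfrac14 .
\]
Hence \(U_{2j+1}=O((2/3)^j)\). By (4.11),
\[
U_{2j}=-(z^TU_{2j-2})\,w+O\big((2/3)^j\big).
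\]
Since \(z^Tw=\theta>2/3\), the sequence \((-\theta)^{-j}z^TU_{2j}\) has summable differences. Thus \((-\theta)^{-j}U_{2j}\) converges to a multiple of \(w\). Consequently,
\[
(-\theta^3)^{-j}\,(U_{6j},\,U_{6j+1},\,U_{6j+2})
\]
converges to a multiple of \((w,0,-\theta w)\).

The linear map \((u_0,u_1,u_2)\mapsto(U_0,U_1,U_2)\) is invertible. Indeed, if no step of a sweep moves the \(u\)-variables, their gradient is zero, and so they vanish by Lemma 4.1(iii). This map sends the \(u\)-part of \(\bar x\) to \(-(1+\theta^3)(w,0,-\theta w)\). Therefore \((-\theta^3)^{-j}P^jx\) converges to a multiple of \(\bar x\) for every \(x\). The assertion follows from the Jordan form of \(P\). □

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that \(\delta\kappa\le1/100\). In both cases (a) and (b), the instance can be chosen so that \(\alpha_k=1\) and (4.9) hold for all \(k\) whenever \((A,b,x_0,\lambda_0,\dots,\lambda_{p-1})\) lies in a sufficiently small neighborhood of it. The neighborhood does not depend on the choices made in (2.3).*

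*Proof.* Fix \(\eta>0\) small enough for Theorem 4.1 and Lemma 4.4. Let \(\bar\lambda\in\mathbb R^p\) be the vector of starting values. Let \(Y\) be the \(P\)-invariant complement of the line through \(\bar x\). By Lemma 4.4, there are a norm \(|\cdot|_Y\) on \(Y\) and a number \(\nu<1\) such that
\[
|P\xi|_Y\le\nu\theta^3|\xi|_Y\qquad(\xi\in Y).
\]

We first consider the quadratic \(\frac12x^TH'x\), where \(H'\) is symmetric, \(\|H'-H\|<r^2\), and \(r>0\) is small. Call the state at the start of a sweep *trapped* if
\[
x=\zeta(\bar x+\xi),\qquad\zeta\ne0,\quad\xi\in Y,\quad|\xi|_Y<r,
\]
and the vector of the next \(p\) steplengths is at distance less than \(r^{3/2}\) from \(\bar\lambda\).

We claim that the two sweeps following a trapped state take unit steps, satisfy the inequalities (4.6), and end in a trapped state with smaller \(|\zeta|\). By homogeneity we may take \(\zeta=1\). The constants in the \(O\)-terms below depend only on the fixed instance.

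Argue by induction over these \(2p\) steps. The iterates and steps differ from those of \(\{\bar x_k\}\) by \(O(r)\). The strict inequalities in Lemma 4.2(iii) and (iv) therefore persist. In particular, every unit step is accepted, whatever older values the memory contains.

Each reference step is an eigenvector of the corresponding diagonal block of \(H\). Both quotients in (2.3) are smooth functions of the step and of that block, and their derivative with respect to the step vanishes at an eigenvector. Hence every newly computed steplength is within \(O(r^2)\) of its prescribed value, and the induction continues.

All steplengths used are thus within \(O(r^{3/2})\) of the prescribed ones. The final point is
\[
P(\bar x+\xi)+O(r^{3/2})=-\theta^3\big(1+O(r^{3/2})\big)(\bar x+\xi'),
\]
where \(\xi'\in Y\) and \(|\xi'|_Y\le\nu r+O(r^{3/2})\). This proves the claim for small \(r\).

By Lemma 4.2(i), the \(i\)-th coordinate during these two sweeps has modulus at most \(|\zeta|(|x_i^*|+O(r))\). Fix \(r\) so small that this is below \(\theta|x_i^*|\) for every \(i\) whenever \(|\zeta|<\theta^2\).

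Now perturb the data of (1.2) to \((A',b')\), and put
\[
H'=A'^TA',\qquad x^{\prime*}=H'^{-1}(A'^Tb'-\tau\sigma).
\]
For small perturbations, \(\|H'-H\|<r^2\), the sign vector of \(x^{\prime*}\) is \(\sigma\), and \(|x_i^{\prime*}|>\theta|x_i^*|\) for all \(i\).

The first \(2p\) iterations depend continuously on the data, the starting point and the starting values at the reference instance. This holds because the direction (2.1) is continuous, the acceptance tests are strict, and the two ends of (2.3) are continuous and coincide on the reference run. So the errors in these iterations also satisfy the inequalities (4.6).

On the reference run, \(x_{2p}-x^*=-\theta^3\bar x\) and the next steplengths are \(\bar\lambda\). For small perturbations, \(x_{2p}-x^{\prime*}\) and the next steplengths therefore form a trapped state with \(|\zeta|<\theta^2\). The quadratic run from that state, translated by \(x^{\prime*}\), stays in \(\mathcal O\). By Lemma 4.3 it is the run of Algorithm 2.1 on the perturbed problem. Applying the claim repeatedly gives \(\alpha_k=1\) and (4.9). □

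## 5. Numerical values

The experiments in [5] use \(\delta=10^{-4}\), \(M=5\), \(\rho=0.5\) and safeguards \(10^{\pm10}\). With \(\kappa=20\), these values satisfy the hypotheses of Theorems 4.1 and 4.2, and \(\Gamma=90001\). Table 1 lists the lower bound \(\Gamma^{M-1}/(18\delta)\), rounded down.

*Table 1. Sweeps needed to halve the error, for \(\delta=10^{-4}\) and \(\kappa=20\).*

| Memory \(M\) | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Variables | 6 | 12 | 18 | 24 | 30 |
| Sweeps, at least | \(5\cdot10^{2}\) | \(5\cdot10^{7}\) | \(4\cdot10^{12}\) | \(4\cdot10^{17}\) | \(3\cdot10^{22}\) |

Each entry holds on an open set of problems (1.2) started at the origin. The condition number of \(A^TA\) is below 20 with suitable starting values, and below 400 when all starting values equal one. The entries are proved bounds in exact arithmetic and do not come from experiments. We have not estimated the size of the open sets, and we do not claim that typical problems behave in this way.

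## 6. Conclusions

The convergence theorems of [5] extend to cyclic block updates, but their linear dependence on the memory does not. For \(\delta\le1/100\), \(\kappa\ge20\) and \(3M\) blocks, the worst-case number of sweeps needed to halve the error with blockwise BB steplengths is \(\Gamma^{M-1}/\delta\), up to a factor polynomial in \(M\) and \(\kappa\). The lower bound is attained on strongly convex \(\ell_2-\ell_1\) problems, and on an open set of them when \(\delta\kappa\le1/100\). Accumulating the predicted decreases in the line search removes the exponential factor. We leave open the factor \(M^2\kappa^2\) between the two sides of (1.3), and the exact power of \(1/\delta\) when there are fewer than \(3M\) blocks.
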